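# The Cost of Characterizing LTL Formulas by Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ten Cate, Fisman, Ohayon and Sestic showed that every formula of the monotone strict-eventually fragment of Linear Temporal Logic (LTL) is uniquely characterized by finitely many transfinite words, and by finitely many schematic examples. Their bound on the number of examples is doubly exponential. We determine the true cost. For formulas of this fragment of size $m$ over $h\le m$ propositions, the worst case is $2^{\Theta(hm)}$ words, or $2^{\Theta(m\log(h+1))}$ schematic examples. For fixed $h$ and nesting depth $d$, the words need $(1+o(1))(d/r)^r$ infinite segments in the worst case, where $r=2^h-1$.

We then show that the next operator defeats even much richer examples. Over finite words, let arbitrary regular expressions serve as examples, and let only negation-free formulas compete. The formula $\mathsf F(p\wedge\mathsf X^np)$ still requires star height $\Omega(2^n/n^2)$ and doubly exponential size. Up to a factor $O(n^2)$, no LTL formula of the same size requires greater star height. Finally, over finite words and a fixed set of at least two propositions, characteristic samples for LTL have worst-case size $2^{\Theta(m)}$, with or without regular expressions.

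## 1 Introduction

Labeled traces are a common way to explain and debug LTL specifications. Ideally, the traces leave only one formula standing, up to equivalence. Ten Cate, Fisman, Ohayon and Sestic [3] studied when such *unique characterizations* exist. Finite words rarely suffice. Their main positive result is that transfinite words suffice for the fragment built from strict eventually ($\hat{\mathsf F}$), conjunction, disjunction and the constants. They derived the same result for *schematic examples*, which are union-free regular expressions without nested stars.

These results leave the cost largely undetermined. The bound in [3] on the number of examples is doubly exponential, and the words are only shown to be shorter than $\omega^2$. We ask: *how many examples does a characterization need, and how complicated must they be?*

**Example 1.1.** The formula $\hat{\mathsf F}^{k+1}\top\vee\hat{\mathsf F}(p\wedge q)$ is false on each of the $2^k$ words $\{p,q\}\sigma_1\cdots\sigma_k$ with $\sigma_i\in\{\{p\},\{q\}\}$. Adding a position or a proposition to any of them makes the formula true. It follows that a characterization by words must list them all, even if transfinite words are available. A single schematic example covers all $2^k$.

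We prove lower bounds for each type of example, together with upper bounds that match them. Our contributions are the following.

1. For formulas of the above fragment of size $m$ over $h\le m$ propositions, the worst-case number of words is $2^{\Theta(hm)}$. With no limit on the propositions, it is $3^{m^2/24+O(m\log m)}$ (Theorem 4.1).
2. For fixed $h$ and nesting depth $d$, the worst-case number of $\omega$-segments in an example is asymptotic to $(d/r)^r$, where $r=2^h-1$. The worst-case number of words is $2^{\Theta(d^r\log d)}$ (Theorem 4.2).
3. Schematic examples reduce the bound $2^{\Theta(hm)}$ to $2^{\Theta(m\log(h+1))}$ (Theorem 5.1).
4. Over finite words, characterizing $\mathsf F(p\wedge\mathsf X^np)$ within $\mathsf{LTL}_{\mathsf F,\mathsf X,\wedge,\vee}$ by regular expressions takes star height at least $2^n/(2n(n+1))$. Star height $2^m$ suffices for every LTL formula of size $m$ (Theorem 5.2).
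5. Over finite words and for fixed $h\ge2$, characteristic samples for full LTL have worst-case size $2^{\Theta(m)}$, even with regular expressions as examples (Theorem 6.1).

Complete proofs are in the appendices.

**Related work.** Unique characterizations are the teaching sets of Goldman and Kearns [9]. The closest earlier bounds are the doubly exponential upper bound of [3, Remark 6.10] and the result of Fortin et al. [6] that $\mathsf{LTL}_{\hat{\mathsf F},\wedge}$ has no polynomial characterizations by finite words. For positive modal logic, ten Cate and Koudijs [4] proved a non-elementary lower bound.

Transfinite negative examples represent ideals of the subword order [10]. Reading such ideals off the paths of an ordered automaton is a known device; see Aristote [1]. We combine it with the classical right-to-left evaluation of temporal formulas [5].

Theorem 4.2 adapts two tools from the work of Karandikar, Kufleitner and Schnoebelen on Simon's congruence [13, 14]: rich factorizations, and words with nested separators. That work counts congruence classes and bounds the lengths of finite words. We need many countermodels that are maximal for one formula, and a bound on ordinal length.

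Star height has long been bounded from below through graph connectivity [15], and Gruber and Holzer [11] used separators for this purpose. Gelade and Neven [7] proved doubly exponential lower bounds for complementing regular expressions. Theorem 5.2 uses the separator idea, but a characterization need not denote the set of all countermodels. Our bound therefore has to hold for every subset of it that excludes the competing formulas.

## 2 Preliminaries

**Transfinite words.** Fix a nonempty finite set $\mathit{AP}$ of propositions. Put $h=|\mathit{AP}|$ and $\Sigma=2^{\mathit{AP}}$. A *word* is a sequence of letters from $\Sigma$ indexed by a countable ordinal. It has $s$ *$\omega$-segments* if its length is at least $\omega\cdot s$ and less than $\omega\cdot(s+1)$. A word is *flat* if it is a finite concatenation of letters and $\omega$-powers of finite words. For $\Gamma\subseteq\Sigma$, the word $[\Gamma]^\omega$ repeats an enumeration of $\Gamma$ forever; it is empty if $\Gamma$ is.

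We write $y\sqsubseteq z$, and say that $y$ *embeds* in $z$, if some strictly increasing map $f$ on positions satisfies $y[i]\subseteq z[f(i)]$ for all $i$. For nonempty words, we write $\sigma y\preceq\tau z$ if $\sigma\subseteq\tau$ and $y\sqsubseteq z$. We call $y$ the *tail* of $\sigma y$. The terms *above*, *below*, *minimal* and *maximal* refer to $\preceq$. The set of finite words below $w$ is denoted by ${\downarrow}w$.

**Linear Temporal Logic.** We use the semantics of [3]. The operator $\mathsf X$ requires a next position, $\mathsf F$ and $\mathsf U$ are non-strict, and $\hat{\mathsf F}\theta$ says that $\theta$ holds at a strictly later position. The empty word satisfies no formula. A *countermodel* is a nonempty word that is not a model.

The fragment with operators from $O$ is $\mathsf{LTL}_O$, and
$$\mathsf M=\mathsf{LTL}_{\hat{\mathsf F},\wedge,\vee,\top,\bot}[\mathit{AP}].$$
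The *size* of a formula is the number of nodes of its syntax tree, with $\wedge$ and $\vee$ binary. The *depth* of a formula of $\mathsf M$ is its nesting depth of $\hat{\mathsf F}$.

By [3, Lemmas 6.6 and 6.7], each $\varphi\in\mathsf M$ has finitely many minimal finite models, and its models are exactly the words above these. We call them the *minimal models*. Thus formulas of $\mathsf M$ that agree on finite words are equivalent. For $u=\sigma_0\cdots\sigma_n$, the depth-$n$ formula
$$\chi_u=\textstyle\bigwedge\sigma_0\wedge\hat{\mathsf F}\big(\bigwedge\sigma_1\wedge\hat{\mathsf F}(\cdots\hat{\mathsf F}\bigwedge\sigma_n)\big)$$
defines the words above $u$.

## 3 Which Examples Are Needed

A formula *fits* a word labeled $+$ or $-$ if its truth value agrees with the label. A finite set of labeled words *characterizes* $\varphi\in\mathsf M$ if $\varphi$ is, up to equivalence, the only formula of $\mathsf M$ that fits them all.

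A *regular example* is a labeled regular expression whose symbols are Boolean formulas over $\mathit{AP}$, each standing for a set of letters. The words that it matches are its *instances*. A formula fits a positive example if all instances satisfy it, and a negative example if none does. A *schematic example* is a regular example with no union and star height at most one. For these examples, characterization is understood up to equivalence over finite words.

**Lemma 3.1.** *Let $\varphi\in\mathsf M$ fit a finite set $E$ of labeled words.*

1. *$E$ characterizes $\varphi$ if and only if every minimal model is a positive example and every finite countermodel lies below a negative example.*
2. *In that case, every countermodel $w$ satisfies ${\downarrow}w\subseteq{\downarrow}w'$ for some negative example $w'$.*

*Moreover, in a characterization of $\varphi$ by regular examples, every minimal model is an instance of a positive example.*

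In particular, $E$ characterizes $\varphi$ as soon as every nonempty finite word lies above a finite positive example or below a negative one.

## 4 Bounds for Transfinite Words

Let $\mathrm{ex}(h,m)$ be the least number of labeled words that suffices to characterize each formula of $\mathsf M$ of size at most $m$.

**Theorem 4.1.**

1. *We have $\mathrm{ex}(h,m)<2^{hm+1}$, using flat words of length at most $\omega\cdot m$.*
2. *For $1\le h\le m$ and large $m$, we have $\mathrm{ex}(h,m)=2^{\Theta(hm)}$, with absolute constants. If $h\to\infty$ and $h=o(m)$, then $\mathrm{ex}(h,m)=2^{(1+o(1))hm}$.*
3. *For $h\ge m/4$, we have $\mathrm{ex}(h,m)=3^{m^2/24+O(m\log m)}$.*

The construction in [3] first lists the positive examples and then dualizes the list, and each step costs an exponential. We instead read a word from right to left. The set of true $\hat{\mathsf F}$-subformulas only grows, so it changes fewer than $m$ times. The lower bounds generalize Example 1.1.

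Nesting depth behaves quite differently from size.

**Theorem 4.2.** *Let $r=2^h-1$ and $d\ge1$.*

1. *Every formula of $\mathsf M$ of depth at most $d$ is characterized by flat words with at most $(d/r+2)^r$ $\omega$-segments each. For some such formula, every characterization contains a word of length at least $\omega\cdot\lceil d/r\rceil^r$.*
2. *For fixed $h$, the worst-case number of words needed at depth $d$ is $2^{\Theta(d^r\log d)}$.*

Thus the ordinal $\omega^2$ in [3, Theorem 6.1] cannot be lowered, even for one proposition. The informal explanation in [3] allots one $\omega$-segment to each level of nesting. For $\hat{\mathsf F}$, that count is right per *occurrence* of the operator. Per level it fails: with two propositions, the growth is already cubic.

**Example 4.3.** Let $a=\{p\}$, $b=\{q\}$ and $c=\{p,q\}$. Let $\varphi$ say that one of
$$cc,\quad bbc,\quad cbb,\quad aabc,\quad baac,\quad caab,\quad cbaa$$
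embeds in the tail. This formula has depth four. Every characterization of it contains a word of length at least $\omega\cdot8$, because of the countermodel
$$c\;\emptyset^\omega a\,\emptyset^\omega b\,\emptyset^\omega a\,\emptyset^\omega c\,\emptyset^\omega a\,\emptyset^\omega b\,\emptyset^\omega a\,\emptyset^\omega .$$

## 5 Bounds in the Finite: Schematic and Regular Examples

Define $\mathrm{sch}(h,m)$ like $\mathrm{ex}(h,m)$, but with schematic examples. The translation in [3] produces one schematic example per word. Boolean symbols allow a saving, whose extent is as follows.

**Theorem 5.1.** *For $1\le h\le m$ and large $m$, we have $\mathrm{sch}(h,m)=2^{\Theta(m\log(h+1))}$, with absolute constants. The lower bound holds for union-free examples of any star height.*

We now add the next operator. Transfinite words do not characterize $\mathsf{LTL}_{\mathsf F,\mathsf X,\wedge,\vee}$ [3, Theorem 6.4]. Regular examples do, since LTL defines regular languages. One might hope that a mild relaxation of the schematic format would be enough. In fact, a very simple formula is almost as hard as any formula of LTL.

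**Theorem 5.2.** *Over finite words:*

1. *Every characterization of $\mathsf F(p\wedge\mathsf X^np)$, $n\ge1$, by regular examples, relative to $\mathsf{LTL}_{\mathsf F,\mathsf X,\wedge,\vee}[\{p\}]$, contains an example of star height at least*
$$\frac{2^n}{2n(n+1)}.$$
*Its total size is $2^{\Omega(2^n/n^2)}$.*
2. *Every LTL formula of size $m$ is characterized, relative to all of LTL, by two regular examples of star height at most $2^m$ and size $2^{O(2^m)}$.*

The formula in item 1 has size $m=n+4$, so the two bounds on star height differ by a factor $O(m^2)$. The authors of [3] expected that schematic examples would not suffice for full LTL. The theorem rules out every subexponential bound on star height, with union allowed, and already without negation or until.

To prove it, we encode walks in the $n$-dimensional hypercube as countermodels in which no position can gain $p$. Every such code must be a prefix of an instance of a negative example. A given star can begin a new iteration only when the walk is passing one of at most $2n$ vertices. Hence each level of nesting lets us discard at most $2n$ vertices, while breaking up the hypercube takes at least $2^n/(n+1)$.

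## 6 A Weaker Requirement: Characteristic Samples

A *teacher* assigns to each formula $\varphi$ a finite sample $T(\varphi)$ that $\varphi$ fits. These samples are *characteristic* if some learner returns a formula equivalent to $\varphi$ on every finite superset of $T(\varphi)$ that $\varphi$ fits. The size of a sample is the total length of its examples. Section 8 of [3] obtains doubly exponential samples through deterministic automata and leaves open whether smaller ones exist.

**Theorem 6.1.** *Fix $\mathit{AP}$ with $h\ge2$, and interpret LTL over finite words. There are characteristic samples that consist of words and have size $2^{O(m)}$ for formulas of size $m$. Every assignment of characteristic samples has worst-case size $2^{\Omega(m)}$, even if regular examples are allowed.*

The upper bound only combines Gold's enumeration [8] with a bound on shortest distinguishing words. It also holds over $\omega$-words with ultimately periodic examples. The lower bound shows that patterns cannot compress the samples further.

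## 7 Conclusion

For the monotone strict-eventually fragment, characterizations are exponentially smaller than the previous bound suggested, and the new bounds are tight. With the next operator, characterizations by regular expressions become doubly exponential, and their stars must be nested exponentially deep.

Two finer questions remain. One is the exact polynomial factor in the star height required by $\mathsf F(p\wedge\mathsf X^np)$. The other is the exponential growth rate of $\mathrm{ex}(h,m)$ for fixed $h$.

## A Proofs for Section 3

**Proof of Lemma 3.1.** If both conditions of item 1 hold, monotonicity forces every fitting formula of $\mathsf M$ to agree with $\varphi$ on finite words. It is then equivalent to $\varphi$.

Conversely, let $v$ be a minimal model. Let $\psi$ be the disjunction of the $\chi_u$, where $u$ ranges over the other minimal models and over the words strictly above $v$ of length at most $|v|+1$. Every word $w\ne v$ above $v$ satisfies $\psi$: restrict $w$ to the image of $v$, together with one further position if there is one. So $\psi$ and $\varphi$ differ exactly on $v$. Hence $v$ must be a positive example or, for regular examples, an instance of one.

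If a finite countermodel $u$ lies below no negative example, then $\varphi\vee\chi_u$ fits $E$ and is not equivalent to $\varphi$. This proves item 1.

For item 2, suppose that each negative example $w'$ misses some $u_{w'}\in{\downarrow}w$. Restrict $w$ to position $0$ and the images of these finitely many words. The result is a finite countermodel below no negative example, contradicting item 1. ∎

## B Proofs for Section 4

### B.1 Bounds in terms of size

Let $\varphi\in\mathsf M$ have size at most $m$, with $k$ occurrences of $\hat{\mathsf F}$ and $\ell$ leaves. Then $k+2\ell-1\le m$. Different occurrences of a subformula are treated as distinct.

For a finite word $y$, let $S(y)$ be the set of subformulas $\hat{\mathsf F}\theta$ such that $\theta$ holds at some position of $y$. For a set $S$, obtain the monotone propositional formula $\theta[S]$ by replacing each outermost $\hat{\mathsf F}$-subformula of $\theta$ with $\top$ if it is in $S$, and with $\bot$ otherwise. Then $\sigma y\models\theta$ if and only if $\sigma\models\theta[S(y)]$. Consequently,
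$$S(\sigma y)=\delta(\sigma,S(y)),\qquad\text{where }\ \delta(\sigma,S)=S\cup\{\hat{\mathsf F}\theta:\sigma\models\theta[S]\}.$$

Mark the positions of the tail at which this set grows. Every nonempty finite word then factors as
$$\sigma\;y_t\,\sigma_t\,y_{t-1}\cdots\sigma_1\,y_0 \tag{1}$$
with a *chain* $\emptyset=S_0\subsetneq\dots\subsetneq S_t$. Here $t\le k$, $S_i=\delta(\sigma_i,S_{i-1})$, and $y_i\in C_i^*$ for $C_i=\{\tau:\delta(\tau,S_i)=S_i\}$. The word satisfies $\varphi$ if and only if $\sigma\models\varphi[S_t]$, whatever the $y_i\in C_i^*$ are. If it does not, then
$$\sigma\,[C_t]^\omega\sigma_t\,[C_{t-1}]^\omega\cdots\sigma_1\,[C_0]^\omega \tag{2}$$
is also a countermodel. Indeed, each finite word below (2) lies below a word (1) with the same $\sigma,\sigma_t,\dots,\sigma_1$.

**Lemma B.1.** *If $j$ propositions occur in $\varphi$, then there are at most $2(j+1)^m$ chains and at most $2(j+1)^m$ minimal models.*

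*Proof.* Assign each leaf to the nearest $\hat{\mathsf F}$ above it, if there is one. In (1), delete all the $y_i$. Keep in $\sigma_i$ only the propositions at leaves assigned to members of $S_i\setminus S_{i-1}$. Keep in $\sigma$ only those at unassigned leaves.

The members of $S_i\setminus S_{i-1}$ still enter at step $i$, and by monotonicity no others do. So the new word lies below the old one and has the same chain and truth value. Write it by listing the propositions of each letter, with separators between letters. This gives a string of length at most $\ell+k\le m$ over $j+1$ symbols. There are at most $2(j+1)^m$ such strings for $j\ge1$. For $j=0$ we have at most $m$ strings, and in that case we use the bound for $j=1$. ∎

Here and below, $j$ is taken to be at least $1$, so that a formula without propositions counts as having one. The next lemma is an analogue for formulas of the Moon–Moser bound [16].

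**Lemma B.2.** *A monotone propositional formula with at most $\ell$ occurrences of propositions has at most $3^{\ell/3}$ maximal falsifying letters.*

*Proof.* Constant formulas have at most one such letter, so we may eliminate constants. A single proposition has exactly one. Suppose that two formulas have $a$ and $b$ leaves, and $x\le y$ maximal falsifying letters, respectively. Their disjunction has at most $xy\le3^{(a+b)/3}$. Their conjunction has at most $x+y$, which is at most $xy$ if $x\ge2$.

For $x=1$, it suffices that $\lfloor3^{b/3}\rfloor+1\le3^{(b+1)/3}$. This is immediate for $b=1,2$, and follows from $4/3<3^{1/3}$ for $b\ge3$. ∎

**Proof of Theorem 4.1.** *Upper bounds.* For each sequence $\sigma,\sigma_t,\dots,\sigma_1$ arising in (1), take $\sigma\sigma_t\cdots\sigma_1$ as a positive example if it is a model. Otherwise take (2) as a negative example. By Lemma 3.1 these examples characterize $\varphi$. As $t+1\le m$, there are fewer than $2^{hm+1}$ of them, each of length at most $\omega\cdot m$.

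For item 3, take the minimal models as the positive examples. In (2), enlarge $\sigma$ to a maximal letter falsifying $\varphi[S_t]$. Enlarge each $\sigma_i$ to a maximal letter falsifying
$$\bigvee_{\hat{\mathsf F}\theta\notin S_i}\theta[S_{i-1}].$$
This preserves the chain and the truth value. Each of these formulas has at most $\ell$ occurrences of propositions. By Lemma B.2, each chain now contributes at most $3^{(k+1)\ell/3}$ negative examples. Since $(k+1)+2\ell\le m+2$, we have $(k+1)\ell\le(m+2)^2/8$. Lemma B.1 then gives
$$\mathrm{ex}(h,m)\le2(m+1)^m\big(1+3^{(m+2)^2/24}\big).$$

*Lower bounds.* Let $\theta$ be a monotone propositional formula with $\mu$ maximal falsifying letters. The formula $\hat{\mathsf F}^{k+1}\top\vee\hat{\mathsf F}\theta$ has size $|\theta|+k+4$. The letter $\mathit{AP}$ followed by any $k$ of the $\mu$ letters is a countermodel, and no other countermodel lies above it. By Lemma 3.1,
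$$\mathrm{ex}(h,m)\ge\mu^{\,m-|\theta|-4}.$$
We choose $\theta$ as a disjunction over disjoint groups of propositions.

- For $2\le h\le m$, use $j=\lfloor\min(h/2,m/8)\rfloor$ conjunctions of two propositions. Then $\mu=2^j$ and $|\theta|\le m/2$, which gives $2^{\Omega(hm)}$.
- For $h\to\infty$ and $h=o(m)$, fix an even $s$. Use $\lfloor h/s\rfloor$ groups of size $s$, and let each disjunct say that more than half of its group holds. Then $|\theta|=o(m)$ and $\mu=\binom{s}{s/2}^{\lfloor h/s\rfloor}$. Hence $\liminf\log_2\mathrm{ex}(h,m)/(hm)\ge1-\log_2(s+1)/s$, and $s$ can be arbitrarily large.
- For $h\ge m/4$, use $j=\lfloor m/12\rfloor$ conjunctions of three propositions. Then $\mu=3^j$ and $|\theta|=6j-1$, which gives $3^{m^2/24-O(m)}$.

Finally, for $h=1$, use $\hat{\mathsf F}^{2k+1}\top\vee\chi_{\emptyset\{p\}^{k+1}}$, which has size $O(k)$. The words $\{p\}y$, where $y$ has length $2k$ and contains $p$ exactly $k$ times, are $\binom{2k}{k}$ maximal countermodels. ∎

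### B.2 Lower bounds in terms of depth

List the nonempty letters as $\sigma_1,\dots,\sigma_r$ in order of nondecreasing cardinality. Fix $n\ge1$. We use the nested separators of [14, Section 3.1]. A *block of level $0$* is a *slot*. A *block of level $i$* consists of $n$ blocks of level $i-1$, numbered $0,\dots,n-1$ and separated by $n-1$ copies of $\sigma_i$.

The block of level $r$ has $n^r$ slots. If $g$ assigns a countable ordinal to each slot, let $Z_g$ be the word obtained by filling each slot $s$ with $g(s)$ copies of the letter $\emptyset$. We write $Z_0$ and $Z_\omega$ for the constant assignments.

A block $\beta$ of level $i$ is reached from the top by choosing sub-blocks $j_r,\dots,j_{i+1}$. Put
$$\lambda_\beta=\sigma_r^{j_r}\cdots\sigma_{i+1}^{j_{i+1}},\qquad\rho_\beta=\sigma_{i+1}^{n-1-j_{i+1}}\cdots\sigma_r^{n-1-j_r}.$$
Together, these words have length $(r-i)(n-1)$.

**Lemma B.3.** *For finite $z$, we have $\lambda_\beta z\rho_\beta\sqsubseteq Z_g$ if and only if $z$ embeds in the block $\beta$ of $Z_g$.*

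*Proof.* In a block of level $l\ge1$, the only letters containing $\sigma_l$ are its $n-1$ separators. So $\sigma_l^jz'\sigma_l^{n-1-j}$ embeds in this block if and only if $z'$ embeds in sub-block $j$. Apply this for $l=r,\dots,i+1$. ∎

Let $\varphi_n\in\mathsf M$ say that $\lambda_\beta\sigma_i^n\rho_\beta$ embeds in the tail, for some block $\beta$ of some level $i\ge1$. It is a disjunction of formulas $\chi_u$ and has depth at most $r(n-1)+1$.

**Lemma B.4.** *Every word $\sigma Z_g$ is a countermodel of $\varphi_n$. Every countermodel $\sigma y$ with $Z_0\sqsubseteq y$ has this form.*

*Proof.* The first claim follows from Lemma B.3. For the second, fix an embedding of $Z_0$ in $y$. Each position outside its image falls in one of the slots.

If $y$ is not of the form $Z_g$, then either such a position carries a nonempty letter $\sigma_i$, or a separator $\sigma_j$ is mapped to a strictly larger letter $\sigma_i$, where necessarily $i>j$. In both cases, let $\beta$ be the block of level $i$ around the offending position. This position and the $n-1$ separators of $\beta$ all contain $\sigma_i$. Adding the separators of the enclosing blocks shows that $\lambda_\beta\sigma_i^n\rho_\beta\sqsubseteq y$, a contradiction. ∎

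**Proof of the lower bounds in Theorem 4.2.** For item 1, take $n=\lceil d/r\rceil$, so that $\varphi_n$ has depth at most $d$. By Lemma 3.1, every characterization has a negative example $w$ with ${\downarrow}(\mathit{AP}\cdot Z_\omega)\subseteq{\downarrow}w$. By Lemma B.4, $w=\mathit{AP}\cdot Z_g$ for some $g$. Lemma B.3, applied to each slot and to $z=\emptyset^a$ for all finite $a$, shows that every $g(s)$ is infinite. Thus $|w|\ge\omega\cdot n^r$.

For item 2, take $n=2\lfloor d/(2r+2)\rfloor$, with $d$ large. In each block $\beta$ of level $1$, pair the slots $j$ and $j+1$ for all even $j$. Extend $\varphi_n$ by disjuncts saying that the tail embeds
$$\lambda_\beta\,\sigma_1^{j}\,\emptyset^a\,\sigma_1\,\emptyset^b\,\sigma_1^{n-2-j}\,\rho_\beta,$$
for all such $\beta$ and $j$ and all $a,b\ge0$ with $a+b=n+1$. The depth is at most $r(n-1)+n+1\le d$. By Lemma B.3, $\sigma Z_g$ falsifies the new formula exactly when each pair of slots has total length at most $n$.

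Consider the $(n+1)^{n^r/2}$ assignments $g$ for which each pair has total length exactly $n$. By Lemmas B.4 and B.3, a countermodel above $\mathit{AP}\cdot Z_g$ has the form $\mathit{AP}\cdot Z_{g'}$ with $g'\ge g$ pointwise. This forces $g'=g$. So all these $2^{\Omega(d^r\log d)}$ words occur in every characterization. ∎

### B.3 Upper bounds in terms of depth

Write $y\sim_d z$ if the same words of length at most $d$ embed in $y$ and in $z$.

**Lemma B.5.** *If $y\sim_dz$, then $\sigma y$ and $\sigma z$ agree on all formulas of $\mathsf M$ of depth at most $d$.*

*Proof.* We use the familiar decomposition into path formulas. By induction, each formula of depth at most $d$ is a positive Boolean combination of formulas $\chi_u$ with $|u|\le d+1$.

For the step $\hat{\mathsf F}\theta$, put $\theta$ in disjunctive normal form and distribute $\hat{\mathsf F}$ over the disjunction. Each disjunct can be written as $\bigwedge\tau\wedge\bigwedge_i\chi_{\emptyset y_i}$, with at least one, possibly empty, word $y_i$. Now
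$$\hat{\mathsf F}\Big(\bigwedge\tau\wedge\bigwedge_i\chi_{\emptyset y_i}\Big)\equiv\bigwedge_i\chi_{\emptyset\tau y_i}.$$
For the direction from right to left, the first position of the tail whose letter contains $\tau$ is a common witness. ∎

The next lemma uses the rich factorizations of [13, Section 4]. Put $R_1(d)=1$, and $R_k(d)=(d/(k-1)+2)^{k-1}$ for $k\ge2$.

**Lemma B.6.** *Let $\Gamma\subseteq\Sigma$ have $k\ge1$ letters, and let $d\ge1$. There is a set of $2^{O_k(d^{k-1}\log(d+1))}$ pairs $(u,v)$ of words over $\Gamma$ such that:*

- *$u$ is finite, $v$ is flat with at most $R_k(d)$ $\omega$-segments, and $u\sim_dv$;*
- *every $y\in\Gamma^*$ satisfies $u\sqsubseteq y\sqsubseteq v$ for one of the pairs.*

*Proof.* We use induction on $k$. For $\Gamma=\{c\}$, take $(c^j,c^j)$ for $0\le j<d$, and $(c^d,c^\omega)$.

Let $k\ge2$. Cut $y$ from the left into shortest factors in which every letter of $\Gamma$ occurs. If there are at least $d$ such factors, form $u$ by keeping one occurrence of each letter from each of the first $d$. Put $v=[\Gamma]^\omega$. There are at most $k^{kd}$ such pairs.

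Otherwise $y=y_0c_1y_1\cdots c_ty_t$ with $t<d$, where each $y_i$ misses a letter of $\Gamma$ and each $y_{i-1}c_i$ has them all. Apply the induction hypothesis to each $y_i$ with parameter $d'=d-t+1$, obtaining $(u_i,v_i)$. Note that $u_i\sim_{d'}y_i\sim_{d'}v_i$. Put
$$u=u_0c_1u_1\cdots c_tu_t,\qquad v=v_0c_1v_1\cdots c_tv_t.$$

To see that $u\sim_dv$, replace the $u_i$ by the $v_i$ one at a time. Each step passes from $Xu_iY$ to $Xv_iY$. Together, $X$ and $Y$ contain at least $t-1$ disjoint factors in each of which every letter of $\Gamma$ embeds.

Let $z\sqsubseteq Xv_iY$ with $|z|\le d$. Write $z=z_1z_2z_3$, where $z_1$ is the longest prefix that embeds in $X$, and $z_3$ is the longest suffix of the remainder that embeds in $Y$. Then $z_2\sqsubseteq v_i$. If $z_2$ is nonempty, then $|z_1|+|z_3|\ge t-1$, so $|z_2|\le d'$ and $z_2\sqsubseteq u_i$. In either case $z\sqsubseteq Xu_iY$. The converse holds because $u_i\sqsubseteq v_i$.

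The word $v$ has at most $(t+1)R_{k-1}(d-t+1)$ $\omega$-segments. For $k=2$ this is at most $d$. For $k>2$ it is a product of $k-1$ numbers with sum $d+2(k-1)$, and so is at most $R_k(d)$ by the AM–GM inequality.

Finally, let $N$ bound the number of pairs for $k-1$ letters and parameters up to $d+1$. We have used at most $k^{kd}+d(k^2N)^d$ pairs, which gives the claimed count. ∎

**Proof of the upper bounds in Theorem 4.2.** Apply Lemma B.6 to $\Gamma=\Sigma$, so that $k-1=r$. For each letter $\sigma$ and each pair $(u,v)$, take $\sigma u$ as a positive example if it is a model. Otherwise take $\sigma v$ as a negative example. The labels are correct by Lemma B.5, and the examples characterize the formula by Lemma 3.1. ∎

## C Proofs for Section 5

### C.1 The number of schematic examples

**Proof of Theorem 5.1.** For each chain from Appendix B.1, put $E_i=\{\tau:\delta(\tau,S_{i-1})=S_i\}$. Writing sets of letters as Boolean formulas, form the expression
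$$E\cdot C_t^*\,E_t\,C_{t-1}^*\cdots E_1\,C_0^*.$$
Take it as a positive example with $E=\varphi[S_t]$, and as a negative example with $E=\neg\varphi[S_t]$. By (1), $\varphi$ fits these examples, and every nonempty finite word is an instance of one of them. So they characterize $\varphi$. By Lemma B.1, there are at most $4(h+1)^m$.

For the lower bound, put $j=\min(h,\lfloor m/8\rfloor)$ and $n=\lfloor m/(8j)\rfloor$. The formula
$$\hat{\mathsf F}^{(j+1)n}\top\wedge\bigwedge_{i=1}^{j}\chi_{\emptyset\{p_i\}^n}$$
has size at most $8jn\le m$. Let $W$ consist of the words $\emptyset y$ such that $y$ is made up of exactly $n$ copies of each of $\emptyset,\{p_1\},\dots,\{p_j\}$. These words are minimal models, and no model is shorter. Also,
$$|W|\ge((j+1)!)^n=2^{\Omega(m\log(h+1))}.$$
By Lemma 3.1, it suffices to show that a positive union-free example matches at most one word of $W$.

Such an example is a concatenation of Boolean symbols and starred expressions. When it matches a word of $W$, each starred factor matches the empty word, since otherwise there would be a shorter instance. So if it matches distinct $w,w'\in W$, it matches them position by position against the same Boolean symbols.

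At some position, $w$ has a letter $\{p_i\}$ and $w'$ has a different letter. Copying that letter into $w$ gives an instance with only $n-1$ occurrences of $p_i$. This instance is not a model, a contradiction. ∎

### C.2 Star height

Write $1$ for $\{p\}$ and $0$ for $\emptyset$. Let $D$ be the set of finite words with no two $1$s at distance $n$. Its nonempty members are the finite countermodels of $\mathsf F(p\wedge\mathsf X^np)$, and it is closed under taking factors.

Identify each $U\subseteq\{1,\dots,n\}$ with its characteristic word of length $n$, and write $\overline U$ for its complement. These sets are the vertices of the hypercube $Q_n$. A *walk* is a nonempty sequence $U_0,\dots,U_t$ in which consecutive sets differ in at most one element. Its *code* is
$$(U_0\overline{U_0}U_0)\;B_1\;(U_1\overline{U_1}U_1)\;B_2\cdots B_t\;(U_t\overline{U_t}U_t),\qquad B_j=\overline{U_{j-1}\cup U_j}.$$
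Consecutive blocks of length $n$ are disjoint as sets, so every code lies in $D$. Moreover, every $0$ in a code has a $1$ at distance $n$ within the code.

Fix a characterization as in Theorem 5.2(1), and let $e$ be the union of its negative examples. Then $L(e)\subseteq D$.

**Lemma C.1.** *Every code is a prefix of a word of $L(e)$.*

*Proof.* Let $w$ be the code of a walk, and let $w'$ be the code obtained by repeating its last vertex. The formula
$$\mathsf F(p\wedge\mathsf X^np)\vee\bigwedge_{i\,:\,w'[i]=1}\mathsf X^ip$$
fits all positive examples and differs from the target on $w'$. So some $x\in L(e)$ satisfies it.

Since $x\in D$, it satisfies the second disjunct, and thus has a $1$ wherever $w'$ does. As $w'$ has a $1$ beyond the end of $w$, the word $x$ is longer than $w$. Each $0$ of $w$ is at distance $n$ from a $1$ of $w$, so it is also a $0$ of $x$. ∎

The next lemma limits where a star can begin a new iteration.

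**Lemma C.2.** *Let $L^*\subseteq D$. There is a set $V_L$ of at most $2n$ vertices with the following property. Let $a$ be a length-$n$ suffix of a word of $L^*$, and let $b$ be a length-$n$ prefix of a word of $L^*$. If $ab$ is a factor of the code of a walk, then the walk visits $V_L$.*

*Proof.* Let $A$ be the union, as sets, of all length-$n$ suffixes of words of $L^*$. Then $a\subseteq A$. Since $L^*L^*\subseteq D$, we also have $A\cap b=\emptyset$. Define
$$V_L=\{U:A\text{ is a factor of }(U\overline U)^\omega\}.$$
A length-$n$ factor of $(U\overline U)^\omega$ and its offset modulo $2n$ determine $U$. Hence $|V_L|\le2n$.

The factor $ab$ meets at most three consecutive blocks. So it lies inside
$$U\,\overline U\,U\;\overline{U\cup U'}\;U'\,\overline{U'}\,U'$$
for equal or adjacent vertices $U,U'$ of the walk. Align this word with $(U\overline U)^\omega$ and $(U'\overline{U'})^\omega$.

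In every residue class modulo $n$ on which $U$ and $U'$ agree, the three words agree and their letters alternate. At these positions $a$ and $b$ are complementary. From $a\subseteq A\subseteq\overline b$, it follows that $A$ agrees there with $a$, and hence with both periodic words.

At most one position of $a$ remains. At that position the two periodic words carry opposite letters, so $A$ agrees with one of them. Thus $U\in V_L$ or $U'\in V_L$. ∎

Put $K=2^n/(n+1)$. By the edge-isoperimetric inequality [12], every set $S$ of at most $2^{n-1}$ vertices of $Q_n$ has at least $|S|$ outgoing edges. So if all components of $Q_n-V$ have at most $2^{n-1}$ vertices, then $2^n-|V|\le n|V|$, that is, $|V|\ge K$.

For $|V|<K$, the graph $Q_n-V$ therefore has a unique component $G(V)$ with more than $2^{n-1}$ vertices. If $V\subseteq V'$ and $|V'|<K$, then $G(V')\subseteq G(V)$. We write $\operatorname{sh}(f)$ for the star height of an expression $f$.

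**Lemma C.3.** *Let $L(f)\subseteq D$ and $|V|+2n\operatorname{sh}(f)<K$. Then some walk in $G(V)$ has a code that is not a factor of any word of $L(f)$.*

*Proof.* We use induction on $f$, for all $V$ at once. Call a walk as in the statement *missing* for $f$. If $L(f)$ is finite, any sufficiently long walk is missing. This covers symbols and the empty language. In the remaining cases, the immediate subexpressions of $f$ also denote subsets of $D$, because $D$ is closed under factors.

Suppose that $f$ is $f_1\cup f_2$ or $f_1f_2$. Take missing walks $\pi_1,\pi_2$ in $G(V)$ for $f_1,f_2$. Since $G(V)$ is connected, it contains a walk $\pi$ that traverses $\pi_1$ and afterwards $\pi_2$. The code of $\pi$ contains their codes as disjoint factors, in this order. So $\pi$ is missing for the union. If its code were a factor of $x_1x_2$ with $x_i\in L(f_i)$, then the code of $\pi_1$ would lie in $x_1$ or the code of $\pi_2$ would lie in $x_2$. So $\pi$ is also missing for the concatenation.

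Suppose that $f=f_1^*$. Put $L=L(f_1)$ and $V'=V\cup V_L$. Then $|V'|+2n\operatorname{sh}(f_1)<K$, so there is a walk $\pi$ in $G(V')\subseteq G(V)$ that is missing for $f_1$. Obtain $\pi'$ by repeating the first and last vertices of $\pi$.

Assume that the code of $\pi'$ is a factor of a concatenation of words of $L$. The code of $\pi$ cannot lie within one of these words, so a boundary between them falls inside it. At least $n$ letters of the code of $\pi'$ lie on each side of that boundary. By Lemma C.2, $\pi'$ visits $V_L$. This is impossible in $G(V')$, so $\pi'$ is missing for $f$. ∎

**Proof of Theorem 5.2.** For item 1, combine Lemma C.1 with Lemma C.3 for $V=\emptyset$. Every expression for $L(e)$ has star height at least $K/(2n)$. In particular $e$ does, and hence so does one of the negative examples.

For the size, we use a theorem of Gruber and Holzer [11]: a language denoted by an expression with $s$ occurrences of letters is also denoted by one of star height at most $3\log_2(s+1)+1$. Each Boolean symbol of $e$ expands into at most two letters. Therefore $e$ has size $2^{\Omega(2^n/n^2)}$.

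For item 2, the set of subformulas true at a position is determined by its letter and the corresponding set at the next position, if there is one. This gives an automaton reading from right to left, with at most $2^m$ states besides an initial state that has no incoming transitions. Its transitions can be labeled by Boolean formulas of size $2^{O(m)}$.

Reverse this automaton and apply state elimination [2], once for the models and once for the countermodels. Eliminating a state raises the star height by at most one and multiplies the largest label size by at most a constant. The two resulting expressions satisfy the stated bounds. Together they label every nonempty finite word, so they characterize the formula. ∎

## D Proofs for Section 6

**Proof of Theorem 6.1.** *Upper bound.* Enumerate the formulas by size, and let the learner return the first one that fits. Let $T(\varphi)$ contain, for each earlier inequivalent formula, a shortest word that distinguishes it from $\varphi$, labeled according to $\varphi$. These samples are characteristic.

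There are $2^{O(m)}$ earlier formulas. The product of two right-to-left automata from Appendix C.2 has $2^{O(m)}$ states, which bounds the length of each word. Over $\omega$-words, use instead the fact that a satisfiable formula of size $O(m)$ has a model $uv^\omega$ with $|uv|=2^{O(m)}$ [17].

*Lower bound.* Encode an $n$-bit number as a block of $n$ letters, most significant bit first. The proposition $p$ holds the bits, $q$ marks the first position, and all other propositions are false. Let $w$ consist of the blocks $0,1,\dots,2^n-1$ in order.

The usual counter formula $\mathit{count}$ has $w$ as its only model. It states that:

- the first block encodes $0$, and the other propositions never hold;
- wherever $\mathsf X^n\top$ holds, so do $q\leftrightarrow\mathsf X^nq$ and $(p\leftrightarrow\neg\mathsf X^np)\leftrightarrow\mathsf X(p\,\mathsf U\,q)$;
- a position starts a block of $n$ ones if and only if exactly $n-1$ positions follow it.

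With nested next operators, each condition has size $O(n)$. So does
$$\mathit{drop}=\mathsf F\Big(q\wedge\big(((p\leftrightarrow\mathsf X^np)\wedge\mathsf X\neg q)\ \mathsf U\ (p\wedge\mathsf X^n\neg p)\big)\Big).$$
On a concatenation of blocks, $\mathit{drop}$ says that some block is immediately followed by a smaller one. The formulas $\mathit{drop}$ and $\mathit{drop}\vee\mathit{count}$ differ exactly on $w$.

Suppose that a regular example has fewer than $2^{n-1}-1$ symbol occurrences and matches $w$. Its position automaton has fewer than $2^{n-1}$ states. An accepting run on $w$ is therefore in the same state before two of the even-numbered blocks. So $w=xvy$, where $v$ consists of at least two whole blocks, $y$ is nonempty, and both $xy$ and $xvvy$ are instances.

Both formulas are false on $xy$ and true on $xvvy$. Hence neither formula fits this example, under either label.

If all examples in $T(\mathit{drop})\cup T(\mathit{drop}\vee\mathit{count})$ were this small, none would match $w$. Both formulas would then fit the union, and the learner's output on it would have to be equivalent to both. This is impossible, so one of these two formulas of size $O(n)$ has a sample of size at least $2^{n-1}-1$. ∎
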